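# AN INEXACT ADMM FOR LAPLACIAN COMPLEMENTARITY PROBLEMS: LOCAL CONVERGENCE IN THREE DIMENSIONS AND INSTABILITY IN FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact alternating direction method of multipliers of He, Lei, Shi and Vong treats plane complementarity problems with one line solve per direction and one projection. We ask whether the same iteration works with more directions. For the seven-point Laplacian on a box, we prove local convergence at every strictly complementary solution, provided the penalty is at least twice the largest derivative of the monotone nonlinear term there. On a cube of mesh size $h$, an admissible penalty of order $h^{-1}$ gives an asymptotic factor at most $1-ch$, with $c$ independent of the mesh and the contact set. The constant coefficients matter: other commuting splittings with three directions can be unstable. The dimension matters too: in every dimension at least five, the solution can be unstable for the Laplacian itself. Dimension four, and global convergence for the complementarity problem in dimension three, are left open.

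*Mathematics Subject Classification.* 90C33, 65F10, 65K15.

*Key words and phrases.* Inexact alternating direction method, nonlinear complementarity problem, multi-block ADMM, local convergence, positive kernel.

**1. Introduction.** Obstacle problems, seepage problems and other free boundary problems lead after discretization to nonlinear complementarity problems of the form

$$Au+\phi(u)\ge0,\qquad u\ge0,\qquad u^T[Au+\phi(u)]=0. \tag{1}$$

Here $A$ is symmetric positive definite, $\phi(u)=(\psi_1(u_1),\dots,\psi_n(u_n))^T+b$, and each $\psi_i$ is nondecreasing and continuously differentiable. The problem has a unique solution $u^*$.

For linear problems in the plane, Zhang, Zhang and Ye [18] proposed an inexact alternating direction method of multipliers (ADMM) that exploits the splitting of $A$ by directions. He, Lei, Shi and Vong [12] extended it to (1), replacing the main subproblem by one alternating direction implicit (ADI) sweep. Further variants are given in [13]. The convergence theorem of [12] concerns two directions, and for the Laplacian it requires a penalty $\rho$ of order at least $h^{-2}$.

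In this paper we ask what becomes of this method on a box in $\mathbb R^d$. The matrix then has the form

$$A=H_1+\dots+H_d,\qquad H_j=I\otimes\dots\otimes T_j\otimes\dots\otimes I, \tag{2}$$

with $T_j$ symmetric positive definite. The Dirichlet Laplacian corresponds to

$$T_j=h_j^{-2}\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m_j\times m_j}. \tag{3}$$

For constant $\phi$, the method with $d$ directions is the direct $(d+1)$-block extension of ADMM, applied to a dual problem. Such extensions can diverge [2], even with three blocks whose constraint matrices are all the identity [17]. Convergence for every penalty is known for special three-block problems [14]. For four or more blocks, the theorems we know, such as [11, 16], bound the ADMM penalty by moduli of strong convexity. Here such a bound again means $\rho\gtrsim h^{-2}$, and the convergence factor can then be $1-O(h^2)$.

The answer depends on the coefficients and on the dimension. All three statements below concern strictly complementary solutions.

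- For $d=3$ and the Laplacian, the method converges locally for every $\rho>0$ with $\rho\ge2\max_i\psi_i'(u_i^*)$. We determine the order of the worst asymptotic rate for every such penalty (Theorem 3.1 and Example 1).
- For every $d\ge3$ there are M-matrices $T_j$ and a penalty for which the solution is unstable (Theorem 4.2).
- For every $d\ge5$ the solution can be unstable for the Laplacian, on arbitrarily fine grids and with $\rho$ of order $h^{-1}$ (Theorem 4.3).

The convergence proof uses a kernel that is nonnegative on the grid and whose symbol is negative at the dangerous frequencies. This idea comes from linear programming bounds for packings [4] and from multipliers for repeated nonlinearities [5]. The contact sets in Theorem 4.3 are modelled on the periodically perforated domains of [3].

Section 2 describes the method, Section 3 contains the convergence analysis, and Section 4 gives the examples.

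**2. The proposed method.** As in [12], each line solve uses, for every other direction, the output of the latest solve in that direction.

> **Algorithm 1: Inexact ADMM with $d$ directions**
>
> **Input** $H_1,\dots,H_d$, $\phi$, $\rho>0$ and initial vectors $v_1^0,\dots,v_d^0,w^0,p^0$. Write $u^k=v_d^k$.
>
> For $k=0,1,\dots$, solve for $j=1,\dots,d$
> $$(H_j+\rho I)v_j^{k+1}=-\sum_{i<j}H_iv_i^{k+1}-\sum_{i>j}H_iv_i^{k}+\rho(p^k+w^k)-\phi(u^k),$$
> and then set
> $$w^{k+1}=(u^{k+1}-p^k)_+,\qquad p^{k+1}=p^k+w^{k+1}-u^{k+1}.$$

For $d=2$ this is the algorithm of [12], with $\rho=\beta\mu^2$ and $p=\lambda/(\beta\mu)$. If also $\phi\equiv b$, eliminating $v_1$ gives a proximal ADMM with proximal matrix $H_1H_2/\rho$, which is covered by [6].

For any $d$ and $\phi\equiv b$, put $y_j=H_jv_j$ and $y_{d+1}=-\rho p$. Algorithm 1 is then the direct ADMM, with multiplier $w$ and penalty $1/\rho$, for

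$$\min\ \tfrac12\sum_{j=1}^dy_j^TH_j^{-1}y_j\quad\text{subject to}\quad y_1+\dots+y_{d+1}+b=0,\quad y_{d+1}\le0.$$

See [1] for this dual form in the case of three blocks.

The solution gives the fixed point $v_j=w=u^*$, $p=p^*=(Au^*+\phi(u^*))/\rho$. We assume *strict complementarity*, that is, $u^*+p^*>0$. Let $P$ be the diagonal projector onto the contact set $\mathcal C=\{i:u_i^*=0\}$. Near the fixed point,

$$w^{k+1}=(I-P)(u^{k+1}-p^k),\qquad p^{k+1}=P(p^k-u^{k+1}). \tag{4}$$

Hence the iteration has a Jacobian $J$ there, with spectral radius $r(J)$. If $r(J)<1$, Ostrowski's theorem gives local convergence with asymptotic root factor at most $r(J)$ [15, Section 10.1]. Put

$$B_j=H_j/\rho,\qquad D=\operatorname{diag}(\psi_i'(u_i^*))/\rho,\qquad \Pi(s)=\prod_{j=1}^d(I+sB_j).$$

**Lemma 2.1.** *The number $1$ is not an eigenvalue of $J$. A number $z\ne0,1$ is an eigenvalue if and only if, with $s=1-1/z$, there is $u\neq0$ such that*

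$$\Pi(s)u=(1-s^2)(I-P)u-s(1-s)Du. \tag{5}$$

*Proof.* For $z\neq0$ and $u=v_d$, the eigenvalue equations are $w=(I-P)u$, $(I-P)p=0$, $sp=-Pu$ and

$$v_j+\sum_{i\le j}B_iv_i+(1-s)\sum_{i>j}B_iv_i=(1-s)(p+w-Du),\qquad 1\le j\le d.$$

Consecutive differences give $v_{j-1}=(I+sB_j)v_j$, so that $s\sum_iB_iv_i=\Pi(s)u-u$. Multiplying the equation with $j=d$ by $s$ gives (5). For $s\ne0$ these steps are reversible, and $u$ determines the eigenvector.

For $s=0$ we get $v_j=w=u$, $Pu=0$ and $(A/\rho+D)u=p=Pp$. Taking the inner product with $u$ gives $u=0$, and then $p=0$. ∎

Note that $|z|\ge1$ if and only if $2\operatorname{Re}s\ge|s|^2$.

**3. Convergence analysis.** Put

$$\kappa=\frac{\rho}{\lambda_{\min}(A)}+\frac{\lambda_{\max}(A)}{\rho}\ \ge2.$$

Our main result is the following.

**Theorem 3.1.** *Let $d=3$, and let $A$ be given by (2) and (3) with any $m_j$ and $h_j$. Suppose that $u^*$ is strictly complementary, $\rho>0$ and $\rho\ge2\max_i\psi_i'(u_i^*)$. Then*

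$$r(J)\le\left(1+\frac{1}{1000\,\kappa}\right)^{-1/2}. \tag{6}$$

*Hence Algorithm 1 converges to the solution from all initial points sufficiently close to the fixed point, with asymptotic factor at most this number.*

The neighbourhood may depend on the grid and the data. On the unit cube, an admissible $\rho$ of order $h^{-1}$ gives the factor $1-ch$. This is the order known for ADMM with exact solves [10].

For $x\in\mathbb R_+^3$, let $e_1,e_2,e_3$ be the elementary symmetric functions of $x$, and define

$$r_j=\frac1{1+x_j/2},\qquad \chi(x)=\frac{r_1r_2r_3}{15}\Big(8\sum_{j=1}^3r_j^2-9\Big),\qquad W(x)=e_2^2+(e_1-e_3)^2.$$

The first lemma is the only place where the coefficients (3) and the diagonal form of $P$ are essential.

**Lemma 3.2.** *Let $X_1,X_2,X_3$ be positive multiples of the negative second differences in the three directions of a periodic grid, and let $K=\chi(X_1,X_2,X_3)$. For every diagonal projector $P$ and every complex vector $u$,*

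$$\langle KPu,Pu\rangle+\tfrac12\langle(I-K)u,u\rangle\ge0. \tag{7}$$

*Proof.* Let $T=\operatorname{tridiag}(-1,2,-1)$ on $\mathbb Z$, and let $\lambda>0$. The $(i,j)$ entry of $(\lambda+T)^{-1}$ is $\lambda^{-1/2}\varphi(\lambda)$, where

$$\varphi(\lambda)=(\lambda+4)^{-1/2}\Big(1+\tfrac\lambda2-\sqrt{\lambda+\tfrac{\lambda^2}4}\Big)^{|i-j|}.$$

This is a product of positive, decreasing, convex functions. Thus $\varphi'\le0\le\varphi''$.

Put $R=\lambda(\lambda+T)^{-1}$. Since $2R^3=\lambda^3\partial_\lambda^2(\lambda+T)^{-1}$, the $(i,j)$ entry of $8R^3-3R$ is

$$4\lambda^{5/2}\varphi''-4\lambda^{3/2}\varphi'\ge0.$$

Summing over periods shows that $R$ and $8R^3-3R$ are also entrywise nonnegative on a periodic grid. Now

$$15\chi=\sum_j(8r_j^3-3r_j)\prod_{i\ne j}r_i.$$

So the symmetric matrix $K$ is entrywise nonnegative. Its row sums equal $\chi(0)=1$. From $\operatorname{Re}(u_i\bar u_j)\ge-\frac14|u_i-u_j|^2$ we obtain

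$$\langle KPu,Pu\rangle\ge-\tfrac14\sum_{i,j}K_{ij}|u_i-u_j|^2=-\tfrac12\langle(I-K)u,u\rangle. \qquad\blacksquare$$

**Lemma 3.3.** *Let $\gamma=121/120$. For all $x\in\mathbb R_+^3$,*

$$\gamma e_3-e_1\le-\chi W-\tfrac12(1-\chi), \tag{8}$$

$$\gamma e_3-e_1\le W/39, \tag{9}$$

$$|\chi|\le1,\qquad |\chi|\,e_2(e_1+e_3)\le\tfrac{14}{45}W,\qquad e_3\le W/10,\qquad e_1e_3\le W/3. \tag{10}$$

*Proof.* In this proof only, put $a=r_1r_2r_3$, $b=ae_1/2$, $c=ae_2/4$ and $g=ae_3/8$. Then $a+b+c+g=1$. Newton's inequalities $e_1^2\ge3e_2$, $e_2^2\ge3e_1e_3$ and $e_1e_2\ge9e_3$ become

$$b^2\ge3ac,\qquad c^2\ge3bg,\qquad bc\ge9ag. \tag{11}$$

We have $\sum r_j=3a+2b+c$ and $\sum_{i<j}r_ir_j=3a+b$. Hence $S=9-8\sum r_j^2$ has the homogeneous form

$$S=-15a^2-14ab-7b^2+18ac+2bc+c^2+66ag+34bg+18cg+9g^2,$$

and $\chi=-aS/15$. The right side of (8) minus the left side, multiplied by $30a$, is

$$\mathcal F=S\big(32c^2+8(b-4g)^2-a^2\big)+(60b-242g-15a)(a+b+c+g)^3.$$

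Expanding,

$$\begin{aligned}
\mathcal F={}&a^3(29b-63c-353g)\\
&+a^2(22b^2+88bc-526c^2+290bg-834cg-2700g^2)\\
&+a(53b^3+459b^2c-313bc^2+561c^3+1013b^2g-2334bcg\\
&\qquad+1341c^2g-7333bg^2+807cg^2+7707g^3)\\
&+4b^4+196b^3c-36b^2c^2+124bc^3+32c^4\\
&+g(658b^3-350b^2c+478bc^2+334c^3)\\
&-g^2(3546b^2+2168bc+310c^2)+g^3(3110b+1578c)+910g^4.
\end{aligned}$$

The following twelve inequalities are consequences of (11):

$$\begin{array}{lll}
63a^3c\le21a^2b^2,&353a^3g\le40a^2bc,&526a^2c^2\le176ab^2c,\\
834a^2cg\le278ab^2g,&2700a^2g^2\le300abcg,&313abc^2\le105b^3c,\\
561ac^3\ge1683abcg,&1341ac^2g\ge4023abg^2,&117bc^3\ge351b^2cg,\\
32c^4\ge96bc^2g,&284c^3g\ge852bcg^2,&474bc^2g\ge1422b^2g^2.
\end{array}$$

Applying them and discarding nonnegative monomials, we get

$$\begin{aligned}
\mathcal F\ge{}&ac\,(283b^2-951bg+807g^2)+ag\,(735b^2-3310bg+7707g^2)\\
&+bc\,(47b^2-36bc+7c^2)+cg\,(50c^2-310cg+481g^2)\\
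&+bg\,(100c^2-616cg+950g^2)+bg\,(658b^2-2124bg+2160g^2)\\
&+c\,(44b^3-700bg^2+1097g^3).
\end{aligned}$$

Each of the six quadratic forms has negative discriminant. The cubic is nonnegative by the arithmetic-geometric mean inequality, since $27\cdot44\cdot1097^2>4\cdot700^3$. This proves (8).

For (9), put $y=e_3^{1/3}$. Then $e_1\ge3y$ and $e_2\ge3y^2$. Maximizing $(\gamma y^3-3y)/y^4$ gives

$$\gamma e_3-e_1\le\tfrac29\gamma^{3/2}y^4\le\tfrac2{81}\gamma^{3/2}e_2^2\le W/39.$$

For (10), the bounds $|\chi|\le1$ and $3e_1e_3\le e_2^2\le W$ are immediate. Newton's inequalities also give

$$W\ge e_1^2+\tfrac13e_2^2\ge\tfrac2{\sqrt3}e_1e_2\ge10e_3,\qquad e_2(e_1+e_3)\le\tfrac13e_1\big(e_1^2+\tfrac13e_2^2\big)\le\tfrac13e_1W.$$

Since $|\chi|e_1=2|S|b/15$, it remains to show that $|S|b\le7$. If $S\le0$, then $|S|\le8a^2+7(a+b)^2$, so $|S|b\le(8a^2+7)(1-a)\le7$. If $S>0$, then $b\le\sum r_j^2=(9-S)/8$, so $Sb\le81/32$. ∎

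*Proof of Theorem 3.1.* Let $z\ne0$ be an eigenvalue of $J$, and take $s$ and $u$ from Lemma 2.1. Put

$$t=|s|,\qquad \omega=|z|^{-2}-1=t^2-2\operatorname{Re}s.$$

We suppose that $\omega<10^{-3}/\kappa$ and derive a contradiction.

Let $\sigma_k=e_k(B_1,B_2,B_3)$. Equation (5) reads

$$Pu+s(\sigma_1+D)u+s^2(I-P-D+\sigma_2)u+s^3\sigma_3u=0. \tag{12}$$

Its inner product with $u$ is

$$a_0+a_1s+a_2s^2+a_3s^3=0, \tag{13}$$

where the $a_k$ are real, $a_0=\|Pu\|^2$ and $a_1>0$. The eigenvalues of $\sigma_1=A/\rho$ lie in $[1/\kappa,\kappa]$. Moreover $\sigma_k\preceq\sigma_1^k$ and $0\preceq D\preceq I/2$. Hence $|a_2|\le\kappa a_1$ and $0\le a_3\le\kappa^2a_1$.

*Step 1: $t>1/(6\kappa)$.* Otherwise (12) gives

$$\sqrt{a_0}\le t\sqrt{\kappa a_1}\,\big(\sqrt2+2t\kappa+t^2\kappa^2\big)\le2t\sqrt{\kappa a_1}.$$

Then (13) gives $ta_1\le ta_1(5t\kappa+t^2\kappa^2)<ta_1$, which is impossible.

*Step 2: $s$ is not real.* If $s<0$, then $\omega\ge2t>1/(3\kappa)$. If $s>0$, then (13) gives

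$$0\ge\|Pu\|^2+s^2\|(I-P)u\|^2+\frac s\kappa\|u\|^2+s(1-s)\langle Du,u\rangle.$$

This forces $s>1$ and then $s(s-1)/2\ge1+s/\kappa$. Thus $s\ge2+1/\kappa$ and $\omega\ge2/\kappa$. Both cases contradict our assumption.

*Step 3: two identities.* Write $s=t\eta$, and put

$$\varepsilon=\operatorname{Re}\eta,\qquad \theta=\max\{t,2|\varepsilon|\},\qquad \nu=\max\{\omega,0\}/t,\qquad \delta=t\langle Du,u\rangle.$$

Step 1 and the relation $\omega=t(t-2\varepsilon)$ give

$$\nu\le0.006,\qquad 2\varepsilon\ge t-\nu,\qquad \theta-2\varepsilon\le2\nu. \tag{14}$$

Also $|1-s|^2=1+\omega\le1.001$, so $\theta\le2.001$.

For a function $F(x)$, write $[F]=\langle F(tB_1,tB_2,tB_3)u,u\rangle$. Multiply (13) by $\bar\eta^2$, and separately by $\bar\eta$, and take imaginary parts. Since $\eta$ is not real, we obtain

$$[e_3]=[e_1]+\delta+2\varepsilon a_0,\qquad a_0=t^2a_2+2\varepsilon[e_3]. \tag{15}$$

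*Step 4: the main estimate.* We claim that

$$\gamma[e_3]-[e_1]\le\theta a_0+\delta. \tag{16}$$

Extend $u$ by odd reflection to the periodic grid with $2(m_j+1)$ points in direction $j$. Extend the diagonals of $P$ and $D$ evenly, with value zero on the reflecting planes. Equation (5) remains valid, and every quadratic quantity above is multiplied by $8$. We may therefore prove (16) on the periodic grid.

By (5),

$$f:=\big((1-s^2)I-\Pi(s)\big)u=(1-s^2)Pu+s(1-s)Du. \tag{17}$$

Thus $\|f\|^2=[V]$, where $V=|\eta e_1+\eta^2(e_2+t^2)+\eta^3e_3|^2$. Expanding,

$$V=W+t^2(2e_2+t^2)+2\varepsilon(e_2+t^2)(e_1+e_3)+4\varepsilon^2e_1e_3. \tag{18}$$

We have $V\ge0.99W$. This is clear if $\varepsilon\ge0$. If $\varepsilon<0$, it follows from $2|\varepsilon|\le0.006$ and

$$(e_2+t^2)(e_1+e_3)\le\tfrac76\big((e_2+t^2)^2+(e_1-e_3)^2\big),$$

which is a consequence of $e_1e_3\le e_2^2/3$.

Next, $\|Du\|^2\le\frac12\langle Du,u\rangle$ and $|1+s|^2\le1+2\theta^2$. So (17) gives

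$$0.99[W]\le\|f\|^2\le1.001\Big(\sqrt{(1+2\theta^2)a_0}+\sqrt{\theta\delta/2}\Big)^2. \tag{19}$$

Suppose first that $\theta\ge1/38$. By (19) and the Cauchy–Schwarz inequality,

$$[W]\le\frac{1.001}{0.99}\Big(\frac1\theta+\frac{5\theta}2\Big)(\theta a_0+\delta)\le39(\theta a_0+\delta).$$

Then (16) follows from (9).

Now suppose that $\theta<1/38$. Let $K=\chi(tB_1,tB_2,tB_3)$. By (8), (7) and $\langle Kf,f\rangle=[\chi V]$,

$$\gamma[e_3]-[e_1]\le\big(\langle KPu,Pu\rangle-\langle Kf,f\rangle\big)+[\chi(V-W)]. \tag{20}$$

For the first term, use (17), $\|K\|\le1$ and $\|s(1-s)Du\|^2\le0.5005\,\theta\delta$. This gives

$$\begin{aligned}
\langle KPu,Pu\rangle-\langle Kf,f\rangle&\le(2\theta^2+\theta^4)a_0+2(1+\theta^2)\sqrt{0.5005\,\theta a_0\delta}+0.5005\,\theta\delta\\
&\le0.59\,\theta a_0+0.97\,\delta,
\end{aligned}$$

because the middle summand is at most $0.53\,\theta a_0+0.95\,\delta$.

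For the second term, put $M=a_0+\delta/2$. From (19) and the Cauchy–Schwarz inequality, $[W]\le1.04M$. From (15) and $e_3\le W/10$,

$$[e_2+t^2]=(1+t^2)a_0+t\delta-2\varepsilon[e_3]\le1.01M,\qquad [e_1+e_3]\le2[e_3]+\theta a_0\le M.$$

Hence (18) and (10) give

$$[\chi(V-W)]\le\Big(2.02\,\theta^2+\tfrac{14}{45}\cdot1.04\,\theta+\theta^3+\tfrac{1.04}3\theta^2\Big)M\le0.39\,\theta M.$$

Inserting both bounds in (20) proves (16).

*Step 5: conclusion.* Put $E=[e_1]+\delta=ta_1>0$. By (14), (15) and (16),

$$[e_3]\le120(\theta-2\varepsilon)a_0\le240\,\nu a_0,\qquad E\le[e_3]+\nu a_0.$$

Therefore $E+[e_3]\le481\,\nu a_0$. This is impossible if $\nu=0$. If $\nu>0$, then $2\varepsilon<t$, and the second identity in (15) gives

$$\nu a_0\le\omega\kappa E+\omega[e_3]\le10^{-3}(E+[e_3]).$$

This is again a contradiction, and (6) is proved. ∎

When the set $\mathcal C$ is prescribed, the result becomes global.

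**Corollary 3.4.** *Let $A$ be as in Theorem 3.1, let $\phi\equiv b$, and let $\mathcal C$ be any set of grid points. Replace the last two updates of Algorithm 1 by (4). For every $\rho>0$ and every initial point, $w^k$ converges to the solution of*

$$(I-P)(Aw+b)=0,\qquad Pw=0,$$

*with asymptotic factor at most the bound in (6).*

*Proof.* The iteration is affine with linear part $J$, and the proof of (6) applies to every diagonal projector $P$. ∎

Thus this four-block ADMM solves the seven-point Dirichlet problem on an arbitrary three-dimensional grid domain, for every penalty.

**Remark 3.5.** If $v_i^k$ is replaced by $u^k$ in the sweep, one obtains the three-dimensional factorization of Douglas and Rachford [7]. Without contact and with $\psi_i=0$, its error factors are the eigenvalues of $I-\sigma_1\Pi(1)^{-1}$. On the unit cube, the lowest and highest modes show that its spectral radius is at least

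$$1-C\min\{\rho^{-1},\rho^2h^4\}\ge1-Ch^{4/3}.$$

Keeping a separate iterate for each direction therefore improves the order of the asymptotic rate.

**4. Examples.** The examples in this section are analytic. Unless stated otherwise, $\psi_i=0$. Every set $\mathcal C$ is then the contact set of a strictly complementary solution: take $u^*=(I-P)\mathbf 1$ and $b=P\mathbf 1-Au^*$.

**Example 1.** We show that the order of the rate and the factor $2$ in Theorem 3.1 are sharp.

If $P=I$, then (5) has the solutions $s=-\rho/\lambda_{\max}(H_j)$, and $\lambda_{\max}(H_j)\ge\lambda_{\max}(A)/3$ for some $j$. If $P=0$, then (12) on the lowest mode is the scalar equation $\sigma_1+(1+\sigma_2)s+\sigma_3s^2=0$. For $\sigma_1=\lambda_{\min}(A)/\rho\le1$ it has a root in $[-\sigma_1,0)$. One of the two summands in $\kappa$ is at least $\kappa/2$. So for every grid and every $\rho$, one of these two problems has

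$$r(J)\ge(1+6/\kappa)^{-1}.$$

Next take $P=I$ and a linear term with $D=D_0I$, where $D_0>1/2$. On the lowest mode, $\Pi(s)+s(1-s)D_0$ is positive at $s=1$. It is negative at $s=2$ when the box is large enough. A root in $(1,2)$ gives an eigenvalue $z<-1$.

The next two examples share a construction. Suppose that $q=Pq\ne0$ and $q=\sum_lq_l$, where $\Pi(s)q_l=\Pi_l(s)q_l$ and $Pq_l=c_lq$. If the denominators are nonzero and

$$\sum_l\frac{c_l\,\Pi_l(s)}{\Pi_l(s)-1+s^2}=0, \tag{21}$$

then $u=q-\sum_l\Pi_l(\Pi_l-1+s^2)^{-1}q_l$ satisfies $Pu=q$ and solves (5). Hence a nonreal root of (21) with $2\operatorname{Re}s>|s|^2$ implies $r(J)>1$.

**Lemma 4.1.** *Let $G$ be holomorphic for $\operatorname{Re}\zeta>0$, with $\operatorname{Re}G>0$, and real on the positive axis. Suppose that $\operatorname{Im}G>0$ somewhere in the open first quadrant. Then there are $\alpha>0$ and $\zeta_0$ in that quadrant such that $\alpha^2/\zeta_0^2+G(\zeta_0)=0$.*

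*Proof.* Otherwise the continuous function $2\arg\zeta+\arg G(\zeta)$ never equals $\pi$ in the quadrant. It vanishes on the positive axis, so it is less than $\pi$ throughout. The bounded harmonic function $\arg G$ therefore has upper limit at most zero at every boundary point other than $0$ and $\infty$. Lindelöf's maximum principle, which allows finitely many exceptional boundary points for bounded harmonic functions [9, Chapter I], gives $\arg G\le0$. This is a contradiction. ∎

In each example we put $s=\zeta/\tau$ and let $\tau\to\infty$. We show that the left side of (21) tends to $\alpha^2/\zeta^2+G(\zeta)$, locally uniformly for $\operatorname{Re}\zeta>0$. By Hurwitz's theorem, (21) then has roots $\zeta\to\zeta_0$. For large $\tau$ these satisfy $2\operatorname{Re}s>|s|^2$.

**Example 2.** Commutativity and the M-matrix property do not suffice in three dimensions.

**Theorem 4.2.** *For every $d\ge3$ there are a symmetric positive definite $2\times2$ M-matrix $T$ and a penalty $\rho$ such that $r(J)>1$ for (2) with all $T_j=T$ and a single contact point.*

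*Proof.* Let $G(\zeta)=\big(1-(1+\zeta)^{-d}\big)^{-1}$. It has positive real part for $\operatorname{Re}\zeta>0$. Its imaginary part is positive where $d\arg(1+\zeta)=5\pi/4$, and such points exist in the quadrant because $d\ge3$. Take $\alpha$ from Lemma 4.1. For large $\tau$, put

$$\rho=1/\tau,\qquad \epsilon=(\alpha/\tau)^{2/d},\qquad T=\tau^{-3}I+yy^T,\qquad y=(\sqrt{1-\epsilon},-\sqrt\epsilon)^T.$$

Let $\mathcal C=\{(1,\dots,1)\}$, and let $q$ be the corresponding unit vector. Its spectral decomposition gives, for $0\le l\le d$,

$$c_l=\binom dl(1-\epsilon)^l\epsilon^{d-l},\qquad \Pi_l=(1+\zeta+\zeta\tau^{-3})^l(1+\zeta\tau^{-3})^{d-l}.$$

In (21), the term $l=0$ tends to $\alpha^2/\zeta^2$ and the term $l=d$ tends to $G(\zeta)$. The other terms tend to zero. The convergence is locally uniform. ∎

**Example 3.** In dimension five and higher, the Laplacian itself gives instability.

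**Theorem 4.3.** *Let $d\ge5$, and let $A$ be the Dirichlet Laplacian on the unit cube with $h=1/N$. There are constants $\alpha,L>0$, depending only on $d$, with the following property. Suppose that*

$$Q\ge L,\qquad Q\mid N,\qquad N\ge LQ^{d/2},\qquad \rho=\frac{N^2}{\alpha Q^{d/2}},$$

*and that $\mathcal C$ consists of the grid points whose indices are all multiples of $Q$. Then $r(J)>1$.*

Taking $N$ of order $Q^{d/2}$ gives unstable problems on arbitrarily fine grids with $\rho$ of order $h^{-1}$.

*Proof.* For $\operatorname{Re}\zeta>0$, put

$$\Lambda(\zeta,\vartheta)=\prod_{j=1}^d\Big(1+4\zeta\sin^2\frac{\vartheta_j}2\Big),\qquad G(\zeta)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{\Lambda}{\Lambda-1}\,d\vartheta.$$

On the domain of integration,

$$|\Lambda|-1\ge\prod_j\big(1+4\pi^{-2}\operatorname{Re}\zeta\,\vartheta_j^2\big)-1. \tag{22}$$

Hence $G$ is holomorphic, real on the positive axis, and has positive real part.

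Fix $\eta$ with $\operatorname{Re}\eta>0$, and substitute $\vartheta=\xi/\sqrt y$. By (22) and dominated convergence, as $y\to+\infty$,

$$y^{d/2}\big(G(y\eta)-1\big)\longrightarrow \mathcal I(\eta)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\xi}{\prod_j(1+\eta\xi_j^2)-1}.$$

Scaling for real $\eta$ and analytic continuation give $\mathcal I(\eta)=\eta^{-d/2}\mathcal I(1)$, with $\mathcal I(1)>0$. Take $\arg\eta=9\pi/(4d)$, which is less than $\pi/2$ because $d\ge5$. Then $\operatorname{Im}\mathcal I(\eta)>0$. So Lemma 4.1 applies and provides $\alpha$.

Let $q(i)=\prod_j\sin(\pi i_j/N)$ on $\mathcal C$, and $q(i)=0$ elsewhere. For $l\in\{0,\dots,Q-1\}^d$, put

$$\vartheta^l_j=\frac\pi N+\frac{2\pi l_j}Q,\qquad q_l(i)=Q^{-d}\prod_j\sin(\vartheta_j^li_j).$$

Then $q=\sum_lq_l$ and $Pq_l=Q^{-d}q$. Since $Q$ divides $N$, each $q_l$ is a Dirichlet eigenvector in every direction. With $\tau=N^2/\rho=\alpha Q^{d/2}$, we have $\Pi_l=\Lambda(\zeta,\vartheta^l)$.

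Let $Q\to\infty$ and $N/Q^{d/2}\to\infty$, with $\zeta$ in a compact subset of the right half-plane. For $l=0$ we have $\Pi_0-1=O(N^{-2})=o(\tau^{-2})$. So this term of (21) tends to $\alpha^2/\zeta^2$.

For $l\ne0$, reduce $\vartheta^l$ modulo $2\pi$ to $[-\pi,\pi]^d$. Then $|\vartheta^l|\ge\pi/Q$, whereas $|s|^2=O(Q^{-d})$. By (22), the term is $O(Q^{-d}|\vartheta^l|^{-2})$. The terms with $l\neq0$ and $|\vartheta^l|\le\epsilon$ therefore contribute $O(\epsilon^{d-2})$ in total. The rest form, up to $o(1)$, a Riemann sum for the integral over $|\vartheta|>\epsilon$. Thus the sum over $l\ne0$ tends uniformly to $G(\zeta)$.

It follows that $r(J)>1$ eventually along every such sequence $(Q,N)$. This gives the constant $L$. ∎

**Remark 4.4.** In Theorems 4.2 and 4.3 the iteration is affine near the fixed point. Hence almost every orbit that starts in a small ball around that point leaves the ball. We do not claim that such an orbit never returns.

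The same problems do have nonconvergent orbits for another penalty, by a continuity argument also used in [17]. Suppose that $\rho\le\min_j\lambda_{\min}(H_j)$, $s\ne0$ and $|1-s|\le1$. Then

$$\|\Pi(s)u\|\ge|1+s|^d\|u\|>|1-s^2|\,\|u\|\qquad(u\neq0),$$

so $r(J)<1$. Some intermediate penalty therefore has $r(J)=1$. The corresponding eigenvalue is not $1$, by Lemma 2.1. Small multiples of the real or imaginary part of its eigenvector generate orbits that remain in the affine region and do not converge.

The instability in Example 3 comes from the factor $\eta^{-d/2}$, whose phase passes $-\pi$ in the open first quadrant exactly when $d>4$. Dimension four is the borderline for this mechanism and is not decided here. We also leave open whether Algorithm 1 converges from every initial point for the three-dimensional Laplacian.

### REFERENCES

[1] A. Anshika, J. Li, D. Ghosh and X. Zhang, A three-operator splitting scheme derived from three-block ADMM, arXiv:2411.00166.

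[2] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.*, 155 (2016), 57–79.

[3] D. Cioranescu and F. Murat, A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, Boston, 1997, 45–93.

[4] H. Cohn and N. Elkies, New upper bounds on sphere packings I, *Ann. of Math.*, 157 (2003), 689–714.

[5] F. J. D'Amato, M. A. Rotea, A. V. Megretski and U. T. Jönsson, New results for analysis of systems with repeated nonlinearities, *Automatica*, 37 (2001), 739–747.

[6] W. Deng and W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, *J. Sci. Comput.*, 66 (2016), 889–916.

[7] J. Douglas and H. H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, *Trans. Amer. Math. Soc.*, 82 (1956), 421–439.

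[8] C. M. Elliott and J. R. Ockendon, *Weak and Variational Methods for Moving Boundary Problems*, Pitman, Boston, 1982.

[9] J. B. Garnett and D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.

[10] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Trans. Automat. Control*, 62 (2017), 532–544.

[11] D. Han and X. Yuan, A note on the alternating direction method of multipliers, *J. Optim. Theory Appl.*, 155 (2012), 227–238.

[12] J.-W. He, C.-C. Lei, C.-Y. Shi and S.-W. Vong, An inexact alternating direction method of multipliers for a kind of nonlinear complementarity problems, *Numer. Algebra Control Optim.*, 11 (2021), 353–362.

[13] J. He, H. Zheng and S. Vong, Improved inexact alternating direction methods for a class of nonlinear complementarity problems, *East Asian J. Appl. Math.*, 12 (2022), 125–144.

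[14] T. Lin, S. Ma and S. Zhang, Global convergence of unmodified 3-block ADMM for a class of convex minimization problems, *J. Sci. Comput.*, 76 (2018), 69–88.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[16] M. Tao and X. Yuan, Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization, *Adv. Comput. Math.*, 44 (2018), 773–813.

[17] K. Xu and X. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396.

[18] J. J. Zhang, J. L. Zhang and W. Z. Ye, An inexact alternating direction method of multipliers for the solution of linear complementarity problems arising from free boundary problems, *Numer. Algor.*, 78 (2018), 895–910.
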